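# ON THE MULTIPLICITY OF OPTIMAL EIGENVALUES OF SCHRÖDINGER OPERATORS

Claude

*Autonomous unpublished manuscript*

We minimize the $k$th eigenvalue of $-\Delta-V$ over all potentials with $\|V\|_p\le M$, and prove that in two regimes its multiplicity at every minimizer grows like a power of $k$.

On any bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, this holds for $\max\{3,d/2\}<p<\infty$ and $M=k^\alpha$ with $4/(3d)<\alpha<2/d$. On almost every flat three-dimensional torus, with $2\le p<\infty$ and $M$ fixed, we find the exact order: the multiplicity lies between two constant multiples of $k^{1/6}$ for a set of $k$ of density one. Without a potential, every multiplicity on such a torus is at most two.

No symmetry, regularity or nondegeneracy of the minimizer is assumed. The proofs combine an infinite-dimensional substitute for Pataki's rank inequality with Weyl laws that are uniform over rough matrix-valued potentials.

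## 1. Introduction

Let $X$ be a bounded Lipschitz domain of volume one in $\mathbb R^d$, $d\ge2$, with Dirichlet conditions, or a flat torus with its normalized measure. Write $\lambda_k(V)$ for the $k$th smallest eigenvalue of $-\Delta-V$ on $X$. The *optimal potential problem* is

$$\operatorname{Min}\{\lambda_k(V):\ \|V\|_{L^p(X)}\le M\},\tag{$P_k$}$$

where $M>0$, $2\le p<\infty$ and $p>d/2$. A minimizer exists, since $\lambda_k$ is weakly continuous on bounded subsets of $L^p$. Problems of this kind go back to Keller (1961). For their Euler–Lagrange equations see Ashbaugh and Harrell (1987) and Henrot (2006), and for a recent general first-order theory see Vinokurov (2026).

Optimization tends to make eigenvalues coalesce. For matrices this was explained by Pataki (1998). He minimizes a sum of largest eigenvalues over an affine family, and bounds the multiplicity at an extreme optimal solution from below by a quantity that grows with the number of variables. Generic upper bounds are due to Shapiro and Fan (1995).

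Coalescence is also observed for differential operators. The computed minimizers of the $k$th Dirichlet eigenvalue at fixed area have multiplicities that tend to increase with $k$ (Oudet 2004, Antunes and Freitas 2012). Henrot (2006) lists as an open problem even the assertion that these eigenvalues are not simple; see also Kriventsov and Lin (2019). Growing multiplicity is understood when the optimum splits into many identical pieces, as for metrics on the sphere (Karpukhin et al. 2021). We know of no earlier lower bound for $(P_k)$ that tends to infinity.

Pataki's argument does not extend to $(P_k)$, for three reasons. His bound compares the number of variables with the order of the matrices, and here both are infinite. His proof moves along a face of a convex set, whereas $\lambda_k$ is not convex and the $L^p$ ball is strictly convex. Finally, the conclusion depends on the operator: on an interval every Dirichlet eigenvalue is simple, whatever the potential.

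The purpose of this paper is to prove that clustering is nevertheless forced, and to measure it. Let $m$ be the multiplicity of $\lambda_k(V)$ at an arbitrary minimizer of $(P_k)$. For every Lipschitz domain, every $p>\max\{3,d/2\}$, and all $k$ and $M$, we prove

$$m\ \ge\ c\,\min\Big\{\Big(\frac{k^{2/d}}{M}\Big)^{\beta},\ \frac{M}{k^{4/(3d)}}\Big\},\qquad \beta=\frac{\min\{p-3,1\}}{60}.\tag{1.1}$$

This is a positive power of $k$ when $M=k^\alpha$ and $4/(3d)<\alpha<2/d$. For almost every flat three-dimensional torus, every $p\ge2$ and every fixed $M$, we prove

$$c\,\sqrt M\,k^{1/6}\ \le\ m\ \le\ C\,\sqrt M\,k^{1/6}\tag{1.2}$$

for a set of $k$ of density one. An interval of length $M$ near $\lambda_k(0)$ typically contains about $Mk^{1/3}$ eigenvalues. So (1.2) says that $m(m+1)/2$ has the order of the number of eigenvalues within reach of the potential.

We do not obtain growth for fixed $M$ on a general domain, the exponents in (1.1) are not claimed to be sharp, and we do not settle the shape problem mentioned above.

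The paper is organized as follows. In §2 we show that at a minimizer, a certain positive matrix-valued perturbation moves at most $3m^2$ eigenvalues across the optimal value. Section 3 proves a uniform Weyl law that counts these eigenvalues. In §4 we compare the two and obtain (1.1). Section 5 proves a finer count on tori, and (1.2).

### Notation and preliminaries

*Linear algebra.* $\mathcal S^r$ is the space of real symmetric $r$ by $r$ matrices, $A\bullet B=\operatorname{tr}AB$, and $t(m)=m(m+1)/2$. For the value of a matrix potential, $|\cdot|$ is the operator norm and $|\cdot|_F$ the Frobenius norm. The *index* $\operatorname{ind}$ of a quadratic form is the largest dimension of a subspace on which it is negative definite. It is additive over direct sums, and restriction to a subspace of codimension $j$ lowers it by at most $j$.

*Operators.* The form domain $\mathcal H$ is $H^1_0(X)$, or $H^1(X)$ on a torus. Multiplication by an $L^p$ function is compact from $\mathcal H$ to $\mathcal H^*$. For $Z\in L^p(X,\mathcal S^r)$ put

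$$N(Z;\lambda)=\operatorname{ind}(-\Delta-Z-\lambda)\quad\text{on }\mathcal H^r,$$

the number of eigenvalues strictly below $\lambda$. For a compact operator $T$, $\|T\|_p$ is its Schatten norm. We write $\overline V=\int_XV$, and

$$\Phi(\lambda)=(2\pi)^{-d}\operatorname{vol}\{\xi\in\mathbb R^d:|\xi|^2\le\lambda\}.$$

Constants in $O(\cdot)$ and $\lesssim$ never depend on $r$, $k$, $M$ or the potential.

## 2. Bounding the index at an optimal potential

We begin with a statement about nonlinear matrix families. It is a second-order condition of the type developed by Arutyunov (2000), with the usual penalty proof. It needs neither uniqueness of the multiplier nor strict complementarity.

**LEMMA 2.1.** *Let $A$ be a $C^2$ map from a neighborhood of $0\in\mathbb R^N$ to $\mathcal S^m$. Suppose that $A(0)=0$ and that no $A(x)$ is negative definite. Then there is $\gamma\succeq0$ with $\operatorname{tr}\gamma=1$ such that, at $0$, the function $\gamma\bullet A$ has zero gradient and a Hessian of index at most $t(m)$.*

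PROOF. The function $f_s(B)=s^{-1}\log\operatorname{tr}e^{sB}$ lies between $\lambda_{\max}(B)$ and $\lambda_{\max}(B)+s^{-1}\log m$. Let $x_s$ minimize $f_s(A(x))+|x|^4$ on a small closed ball. Comparison with $x=0$ gives $|x_s|^4\le s^{-1}\log m$, so $x_s\to0$ as $s\to\infty$.

The matrix $\gamma_s=\nabla f_s(A(x_s))$ is positive semidefinite with trace one. At $x_s$ the gradient of $\gamma_s\bullet A$ is $O(|x_s|^3)$. On $\ker A'(x_s)$, which has codimension at most $t(m)$, the second derivative of $f_s$ does not contribute. Hence the Hessian of $\gamma_s\bullet A$ is at least $-12|x_s|^2I$ there. Any limit point of $\gamma_s$ has the required properties. □

**THEOREM 2.2.** *Let $V$ solve $(P_k)$, let $\lambda=\lambda_k(V)$ have multiplicity $m$, and put $\kappa=2/(p-1)$. Then $V\ge0$, and there are $1\le r\le m$ and $W:X\to\mathcal S^r$ with $W\succeq0$ and $\operatorname{tr}W=\kappa V$ such that*

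$$N(VI_r+W;\lambda)-r\,N(V;\lambda)\ \le\ 3m^2.\tag{2.1}$$

PROOF. We have $\|V\|_p=M$, since otherwise a positive constant could be added to $V$. Put $L=-\Delta-V-\lambda$ and $n=\operatorname{ind}L=N(V;\lambda)$, so that $n+m\ge k$. Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathcal E=\ker L$. Let $\mathcal E^\perp$ be its $L^2$-orthogonal complement in $\mathcal H$, and let $G:\mathcal H^*\to\mathcal E^\perp$ be the reduced inverse of $L$.

For small $\psi\in L^p$, the form $L-\psi$ is invertible on $\mathcal E^\perp$ and has index $n$ there. Its Schur complement $A(\psi)\in\mathcal S^m$ is analytic in $\psi$, and

$$A(\psi)_{ij}=-\int\psi e_ie_j-\langle\psi e_i,G\psi e_j\rangle+O(\|\psi\|_p^3).$$

If $A(\psi)\prec0$, then $\operatorname{ind}(L-\psi)=n+m$, and so $\lambda_k(V+\psi)<\lambda$. This is impossible when $V+\psi$ is feasible.

Let $\mathcal T=\{\varphi\in L^p:\int|V|^{p-2}V\varphi=0\}$. On a finite-dimensional subspace of $\mathcal T$ consider the feasible perturbations

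$$\psi=\frac{M(V+\varphi)}{\|V+\varphi\|_p}-V=\varphi-\frac{V}{\kappa M^p}\int|V|^{p-2}\varphi^2+o(\|\varphi\|_p^2).$$

They are $C^2$ in $\varphi$ because $p\ge2$, so Lemma 2.1 applies. The matrices $\gamma$ satisfying its conclusion form a nonempty compact set, which shrinks as the subspace grows. Hence one $\gamma$ works for all finite-dimensional subspaces of $\mathcal T$.

The vanishing of the gradient says that $\sum\gamma_{ij}e_ie_j$ is a multiple of $|V|^{p-2}V$. The former function is nonnegative with integral one, so $V$ has one sign. If $V\le0$, the constant potential $M$ would be better. Thus $V\ge0$. Diagonalizing and rescaling $\gamma$, we obtain $U=(u_1,\dots,u_r)\in\mathcal E^r$ with $r\le m$ and $|U|^2=V^{p-1}$. The Hessian condition says that

$$q(\varphi)=\frac1\kappa\int V^{p-2}\varphi^2-\sum_{\alpha=1}^r\langle\varphi u_\alpha,G\varphi u_\alpha\rangle$$

has index at most $t(m)$ on $\mathcal T$.

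Now consider, on $L^p\times\mathcal H^r$, the form

$$b(\varphi,f)=\frac1\kappa\int V^{p-2}\varphi^2-2\int\varphi\,U\cdot f+\langle f,Lf\rangle .$$

For $f\in(\mathcal E^\perp)^r$ it equals $q(\varphi)+\langle f-G\varphi U,\,L(f-G\varphi U)\rangle$. So its index on $\mathcal T\times(\mathcal E^\perp)^r$ is at most $t(m)+rn$. This subspace has codimension $1+rm$, and therefore

$$\operatorname{ind}b\le rn+t(m)+rm+1\le rn+3m^2 .$$

Define $W=\kappa V^{2-p}UU^T$ where $V>0$, and $W=0$ elsewhere. Then $\operatorname{tr}W=\kappa V$. Take a negative subspace of $L-W$ of maximal dimension. By density we may assume that it consists of bounded functions. For $f$ in this subspace, the function

$$\varphi_f=\kappa\,\mathbf 1_{\{\epsilon<V<1/\epsilon\}}V^{2-p}\,U\cdot f$$

is bounded, and

$$b(\varphi_f,f)=\langle f,Lf\rangle-\int_{\{\epsilon<V<1/\epsilon\}}f^TWf .$$

For small $\epsilon$ this is negative definite in $f$. Hence $\operatorname{ind}(L-W)\le\operatorname{ind}b$, which gives (2.1). □

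**REMARK 2.3.** Weyl's law suggests that the left side of (2.1) is about $\Phi'(\lambda)\int\operatorname{tr}W$. But $V$ and $W$ depend on $k$, and may oscillate on the scale of the wavelength. Asymptotics for a fixed potential are therefore insufficient, and we need counts that are uniform over a ball of $L^p$.

## 3. A uniform Weyl law

Our basic tool is a form of the Birman–Schwinger principle.

**LEMMA 3.1.** *Let $A$ be self-adjoint and bounded below, with compact resolvent. Let $D\succ0$ be bounded, boundedly invertible, and commute with $A$. Let $B$ be a symmetric form with*

$$(|A|+D)^{-1/2}B(|A|+D)^{-1/2}=T_1+T_2,$$

*where $T_1,T_2$ are self-adjoint and $\nu=16\|T_1\|_2^2+4^p\|T_2\|_p^p<\infty$. Then*

$$\operatorname{ind}(A+D)-\nu\ \le\ \operatorname{ind}(A-B)\ \le\ \operatorname{ind}(A-D)+\nu .$$

PROOF. Together $T_1$ and $T_2$ have at most $\nu$ eigenvalues of modulus greater than $1/4$. So on a subspace of codimension at most $\nu$, the form $A-B$ lies between the two forms $A\pm\frac12(|A|+D)$. In a joint eigenbasis of $A$ and $D$ one sees that these have the same indices as $A\pm D$. □

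For the rest of this section, $p>\max\{3,d/2\}$ and $\beta$ is as in (1.1). We first treat periodic potentials.

Let $Z:\mathbb R^d\to\mathcal S^r$ be $\ell\mathbb Z^d$-periodic. On periodic $\mathbb C^r$-valued functions put $P=-i\nabla+\eta$, where $\eta\in[0,2\pi/\ell]^d$. Let $\operatorname{Tr}$ denote the trace divided by $r\ell^d$ and averaged over $\eta$. The integrated density of states per component is

$$\mathcal N(Z;\lambda)=\operatorname{Tr}\mathbf 1(P^2-Z<\lambda).$$

If $\bar z$ is the mean of $r^{-1}\operatorname{tr}Z$ over a period, then $\operatorname{Tr}(Zf(P))=\bar z\,(2\pi)^{-d}\int f$.

**LEMMA 3.2.** *Suppose that the mean of $|Z|^p$ is at most $(\epsilon\lambda)^p$, with $\epsilon$ sufficiently small. Then*

$$\mathcal N(Z;\lambda)=\Phi(\lambda)+\Phi'(\lambda)\bar z+O(\epsilon^{1+\beta}\lambda^{d/2}).$$

*The constants depend only on $d$ and $p$, and not on the period.*

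PROOF. By scaling we take $\lambda=1$. Set

$$\delta=\epsilon^{1+\beta},\qquad K=\epsilon^{19/20},\qquad\omega=\epsilon^{1/2},$$

so that $\delta<K<\omega$. Let $B_1=Z\mathbf 1_{\{|Z|>K\}}$. Obtain $F$ from $Z-B_1$ by a smooth even Fourier cutoff, equal to one for frequencies $|q|\le\omega$ and to zero for $|q|\ge2\omega$. Then $Z=F+B_1+B_2$, where

$$\|F\|_\infty\lesssim K,\qquad\|\nabla F\|_\infty\lesssim K\omega,$$

and $B_2$ has only frequencies $|q|\ge\omega$. The mean $\bar f$ of $r^{-1}\operatorname{tr}F$ satisfies $|\bar f-\bar z|\le\epsilon^pK^{1-p}\le\delta$.

*Step 1: the slowly varying part.* Let $E\in[1/2,2]$. Let $g$ be smooth and decreasing, equal to $1$ on $(-\infty,E]$ and to $0$ on $[E+\delta,\infty)$, with $|g'|\lesssim\delta^{-1}$ and $|g''|\lesssim\delta^{-2}$. Its divided differences satisfy, for all real $x,y$,

$$|g[x,y]|\lesssim(\delta+|y-E|)^{-1},\qquad|g[x,y,y]|\lesssim(\delta+|y-E|)^{-2},\tag{3.1}$$

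and both vanish when $x,y>3$.

For $0\le s\le1$ let $H=P^2-sF$, with eigenvalues $E_j$ and orthonormal eigenfunctions $\psi_j$. Matrix entries below refer to this basis, and sums are normalized in the same way as $\operatorname{Tr}$. Comparison with $P^2$ gives $\operatorname{Tr}\mathbf 1(|H-E|\le a)\lesssim a+K$ for $0\le a\le5$. Since $\log(1/K)\lesssim K/\delta$, it follows that

$$\sum_{E_j\le4}(\delta+|E_j-E|)^{-1}\lesssim\frac K\delta,\qquad\sum_{E_j\le4}(\delta+|E_j-E|)^{-2}\lesssim\frac K{\delta^2}.\tag{3.2}$$

The operator $g(H)$ has finite rank, and $\operatorname{tr}(FP_l\,g(H))$ is a $C^1$ periodic function of $\eta$. So its derivative in $\eta_l$ has mean zero. Using $\partial_{\eta_l}H=2P_l$ and summing over $l$, we get

$$d\operatorname{Tr}(Fg(H))+2\sum_l\sum_{i,j}(FP_l)_{ji}(P_l)_{ij}\,g[E_i,E_j]=0.\tag{3.3}$$

Insert $g[E_i,E_j]=g'(E_j)+(E_i-E_j)\,g[E_i,E_j,E_j]$ in the triple sum. As $P^2=H+sF$, the first term contributes

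$$\sum_jg'(E_j)\big(E_jF_{jj}+s(F^2)_{jj}\big)=E\operatorname{Tr}(Fg'(H))+O(K^3/\delta).$$

In the second term, $|(E_i-E_j)(P_l)_{ij}|=s|(\partial_lF)_{ij}|$. For $E_j\le4$, Cauchy–Schwarz gives

$$\sum_i|(FP_l)_{ji}|\,|(\partial_lF)_{ij}|\le\|P_lF\psi_j\|\,\|(\partial_lF)\psi_j\|\lesssim K^2\omega ,$$

where the inner sum over $i$ is an ordinary sum. By (3.1) and (3.2), these $j$ contribute $O(K^3\omega/\delta^2)$. For $E_j>4$ only $E_i\le3$ occurs, and summing first over $j$ gives $O(K^2\omega)$. Since $\delta<\omega$ and $K^3\omega/\delta^2\le\delta$, identity (3.3) becomes

$$-\operatorname{Tr}(Fg'(H))=\frac d{2E}\operatorname{Tr}(Fg(H))+O(\delta).\tag{3.4}$$

At $s=0$ we have $\operatorname{Tr}(Fg(H))=\bar f\,\Phi(E)+O(\delta)$. The derivative of this trace in $s$ is $-\sum|F_{ij}|^2g[E_i,E_j]$, which is $O(K^3/\delta)=O(\delta)$ by (3.1) and (3.2). Therefore the right side of (3.4) is $\Phi'(E)\bar f+O(\delta)$ for all $s$. The left side is $\frac{d}{ds}\operatorname{Tr}g(H)$. Integrating,

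$$\operatorname{Tr}g(P^2-F)=\Phi(E)+\Phi'(E)\bar f+O(\delta).$$

This trace lies between $\mathcal N(F;E)$ and $\mathcal N(F;E+\delta)$. Hence

$$\mathcal N(F;1\pm\delta)=\Phi(1)+\Phi'(1)\bar z+O(\delta).\tag{3.5}$$

*Step 2: the rough part.* For each $\eta$ we apply Lemma 3.1 with $A=P^2-F-1$, $D=\delta$ and $B=B_1+B_2$. By (3.5), it suffices to show that the normalized average of $\nu$ is $O(\delta)$.

We have

$$(|P^2-1|+K)^2\lesssim A^2+K^2\le(K/\delta)^2(|A|+\delta)^2 .$$

The square root is operator monotone. So $Y=(|P^2-1|+K)^{1/2}(|A|+\delta)^{-1/2}$ satisfies $\|Y\|^2\lesssim K/\delta$. The operator in Lemma 3.1 is $Y^*T^0Y$, where

$$T^0=w(P)^{1/2}Bw(P)^{1/2},\qquad w(\xi)=\big(\big||\xi|^2-1\big|+K\big)^{-1}.$$

Let $T^0_2$ be the compression of $T^0$ to $|P|>2$, let $T_1^0=T^0-T_2^0$, and take $T_i=Y^*T_i^0Y$.

For scalar functions $a,h$ we have the Kato–Seiler–Simon inequality

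$$\operatorname{Tr}|a(x)h(P)|^{2p}\le\operatorname{mean}(|a|^{2p})\,(2\pi)^{-d}\!\int|h|^{2p}.$$

It follows for each $\eta$ by interpolation between the Hilbert–Schmidt and operator norms, as in Simon (2005, Chapter 4). Apply it with $a=|B|^{1/2}$ and $h=w^{1/2}\mathbf 1_{\{|\xi|>2\}}$. Since $p>d/2$, we get $\operatorname{Tr}|T_2^0|^p\lesssim\epsilon^p$.

In the Fourier basis,

$$\operatorname{Tr}|T_1^0|^2\lesssim\frac1r\sum_q|\widehat B(q)|_F^2\,J(q),\qquad J(q)=\int_{|\xi|\le2}w(\xi)w(\xi+q)\,d\xi .$$

Cauchy–Schwarz gives $J(q)\lesssim1/K$ for all $q$.

For $|q|\ge\omega$ there is a better bound. Since $d\ge2$, a coordinate of a uniformly distributed unit vector falls in an interval of length $a$ with probability $O(\sqrt a)$. So on each sphere $|\xi|=\text{const}\in[1/4,2]$, the set where $\big||\xi+q|^2-1\big|\le a$ has measure $O(\sqrt{a/\omega})$. Summing over dyadic $a\ge K$, the mean of $w(\xi+q)$ on the sphere is $O((K\omega)^{-1/2})$. The ball $|\xi|<1/4$ contributes $O(\log(1/K))$. Thus

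$$J(q)\lesssim(K\omega)^{-1/2}\log(1/K)\qquad(|q|\ge\omega).$$

The mean of $|B_1|^2$ is at most $\epsilon^pK^{2-p}$, and that of $|B_2|^2$ is $O(\epsilon^2)$. So the normalized average of $\nu$ is at most a constant times

$$\Big(\frac K\delta\Big)^2\epsilon^pK^{1-p}+\Big(\frac K\delta\Big)^2\frac{\epsilon^2\log(1/K)}{\sqrt{K\omega}}+\Big(\frac{K\epsilon}\delta\Big)^p .$$

The first term is $\epsilon^{1+(p-3)/20-2\beta}\le\delta$. The second is $O(\epsilon^{11/10})$ and the third is $O(\epsilon^2)$. □

**THEOREM 3.3.** *Let $X\subset\mathbb R^d$ be a bounded Lipschitz domain of volume one, with $d\ge2$ and $p>\max\{3,d/2\}$. Let $\lambda$ be large and $\epsilon$ small. If $Z\in L^p(X,\mathcal S^r)$ and $\big\||Z|\big\|_p\le\epsilon\lambda$, then*

$$\Big|N(Z;\lambda)-r\Phi(\lambda)-\Phi'(\lambda)\int_X\operatorname{tr}Z\Big|\ \lesssim\ r\lambda^{d/2}\big(\epsilon^{1+\beta}+\lambda^{-1/3}\big).\tag{3.6}$$

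PROOF. Denote the right side by $\mathrm{Err}$, and put $b=\lambda^{-1/3}$. Place $\overline X$ in an open cube $\Pi$, and extend $Z$ by zero to $\Pi$ and then periodically. Let $N_\eta$ count eigenvalues on $\Pi$ with $\eta$-quasiperiodic boundary conditions. By Lemma 3.2,

$$\operatorname{mean}_\eta N_\eta(Z;\lambda)=r|\Pi|\Phi(\lambda)+\Phi'(\lambda)\int_X\operatorname{tr}Z+O(\mathrm{Err}).\tag{3.7}$$

We also need Courant's lower bound for the free Laplacian. The Whitney cubes of $X$ with side at least $b$ lie in $X_b=\{x\in X:\operatorname{dist}(x,\partial X)>b\}$, and cover $X$ up to volume $O(b)$. There are $O(a^{1-d})$ of them with side $a$. Each has at least $a^d\Phi(\lambda)-O((a\sqrt\lambda)^{d-1})$ Dirichlet eigenvalues below $\lambda$. So $X_b$ has at least $\Phi(\lambda)-O(b\lambda^{d/2})$ such eigenvalues. Likewise $\Pi\setminus\overline X$ has at least $(|\Pi|-1)\Phi(\lambda)-O(b\lambda^{d/2})$.

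Dirichlet bracketing now gives

$$N(Z;\lambda)\le N_\eta(Z;\lambda)-r(|\Pi|-1)\Phi(\lambda)+O(\mathrm{Err}).$$

With (3.7), this is the upper bound in (3.6).

For the lower bound, choose $\chi_1^2+\chi_2^2=1$, with $\chi_1$ supported in $X$, $\chi_2=0$ on $X_b$, and $|\nabla\chi_i|\lesssim1/b$. The map $f\mapsto(\chi_1f,\chi_2f)$ preserves the $L^2$ norm and raises the energy by at most $Cb^{-2}\|f\|^2$. Hence

$$N_\eta(Z;\lambda-Cb^{-2})\le N(Z;\lambda)+N'_\eta,$$

where $N'_\eta$ is the index of $-\Delta-Z-\lambda$ on quasiperiodic functions vanishing on $X_b$. Only $Z'=Z\mathbf 1_{X\setminus X_b}$ enters this form, so bracketing gives

$$N'_\eta\le N_\eta(Z';\lambda)-r\Phi(\lambda)+O(\mathrm{Err}).$$

Average over $\eta$, and apply (3.7) to $Z$ at $\lambda-Cb^{-2}$ and to $Z'$ at $\lambda$. We have $b^{-2}=b\lambda$, and $\int|Z'|\lesssim\epsilon\lambda b^{1-1/p}\le\lambda(\epsilon^p+b)$. So the energy shift and the term containing $Z'$ both contribute $O(\mathrm{Err})$. □

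**REMARK 3.4.** Identity (3.3) is a weighted form of the Thomas–Reiche–Kuhn sum rule; compare Harrell and Stubbe (1997). Frank, Lewin, Lieb and Seiringer (2013) prove uniform second-order bounds for the energy of a perturbed Fermi sea. Here we need the number of states, with an error smaller than the first-order term. Lemma 3.2 fails for $d=1$, where the potential $\epsilon\cos2x$ opens a gap of order $\epsilon$ at energy $1$. The dimension enters our proof only through the second bound on $J(q)$.

## 4. Multiplicity of optimal eigenvalues: General domains

**THEOREM 4.1.** *Let $X\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain of volume one. Let $\max\{3,d/2\}<p<\infty$ and $\beta=\min\{p-3,1\}/60$. There is $c=c(X,p)>0$ such that, for all $k$ and $M$ and every minimizer $V$ of $(P_k)$, the multiplicity $m$ of $\lambda_k(V)$ satisfies*

$$m\ge c\,\min\Big\{\Big(\frac{k^{2/d}}{M}\Big)^{\beta},\ \frac{M}{k^{4/(3d)}}\Big\}.$$

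PROOF. Define $\mu$ by $\Phi(\mu)=k$, so that $\mu$ is a constant multiple of $k^{2/d}$. Put

$$\epsilon=M/\mu,\qquad\tau=\mu\big(\epsilon^{1+\beta}+\mu^{-1/3}\big).$$

The claim is that $m\gtrsim M/\tau$. Since $m\ge1$, we may assume that $M/\tau$ exceeds any prescribed constant. Then $\epsilon$ is small and $\mu$ is large.

Theorem 3.3 shows that, for every feasible $V'$ and every $\lambda\in[\mu/2,2\mu]$,

$$N(V';\lambda)=\Phi\big(\lambda+\overline{V'}\big)+O(\mu^{d/2-1}\tau).$$

Therefore $\lambda_k(V')=\mu-\overline{V'}+O(\tau)$. Comparing the minimizer with the constant potential $M$, we get $\overline V\ge M-O(\tau)\ge M/2$. Also $\lambda=\lambda_k(V)$ lies in $[\mu/2,2\mu]$.

Take $r$ and $W$ from Theorem 2.2. Since $|VI_r+W|\le2V$, Theorem 3.3 applies to both counts in (2.1). Subtracting, we obtain

$$3m^2\ \ge\ \kappa\,\Phi'(\lambda)\overline V-Cr\mu^{d/2-1}\tau\ \ge\ \mu^{d/2-1}(c'M-Cm\tau).$$

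So either $m\gtrsim M/\tau$, or $m^2\gtrsim M\mu^{d/2-1}\ge M$. In the second case we are also done, because $\sqrt M\le\mu^{2/3}\le\tau$ implies $\sqrt M\ge M/\tau$. □

**REMARK 4.2.** Suppose that $M=\epsilon k^{2/d}$ with $\epsilon$ fixed, so that the size of the potential is a fixed fraction of the kinetic energy. Then $m\ge c\,\epsilon^{-\beta}$ for all large $k$. In particular, for small $\epsilon$ only finitely many of these problems have a minimizer with a simple optimal eigenvalue.

## 5. Multiplicity of optimal eigenvalues: Flat tori

A flat three-dimensional torus is $\mathbb R^3/\mathbb Z^3$ with a Laplacian given by

$$-\Delta e^{2\pi i\xi\cdot x}=Q(\xi)e^{2\pi i\xi\cdot x}\qquad(\xi\in\mathbb Z^3),$$

where $Q$ is a positive definite quadratic form. "Almost every" refers to Lebesgue measure on $Q$. For almost every $Q$, the equality $Q(\xi)=Q(\xi')$ forces $\xi'=\pm\xi$.

**THEOREM 5.1.** *For almost every $Q$ there are constants $c,C>0$ and a set $\mathcal K\subset\mathbb N$ of density one with the following property. Let $k\in\mathcal K$, $2\le p<\infty$ and $k^{-1/7}\le M\le k^{1/13}$. Then at every minimizer $V$ of $(P_k)$, the multiplicity $m$ of $\lambda_k(V)$ satisfies*

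$$\frac cp\,\sqrt M\,k^{1/6}\ \le\ m\ \le\ C\,\sqrt M\,k^{1/6}.$$

The arithmetic input is that lattice points in a very thin shell rarely repeat a difference. For circles this is the observation of Zygmund (1974). We establish it by averaging over $Q$, as is done for pair correlations by Sarnak (1997).

We restrict $Q$ to a fixed compact ball of positive definite forms, on which the constants may depend. Put $N_0(E)=N(0;E)$ and

$$\rho=\rho(E)=\frac d{dE}\operatorname{vol}\{Q\le E\}.$$

Let $R^2$ run through the powers of two, let $E\in[R^2,2R^2)$, and set $\delta_0=R^{-3/4}$. Note that $\rho\asymp R$. For $\delta>0$ define

$$w_\delta(\xi)=\frac1{|Q(\xi)-E|+\delta},\qquad S(\delta)=\sup_{q\in\mathbb Z^3\setminus\{0\}}\ \sum_{\xi\in\mathbb Z^3}w_\delta(\xi)w_\delta(\xi+q).$$

**LEMMA 5.2.** *For almost every $Q$ there is a set $\mathcal K$ of density one such that each $k\in\mathcal K$ admits $R$ and $E$ as above with $\lambda_k(0)\in[E,E+\delta_0)$ and*

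$$\tfrac13\rho|s|\le|N_0(E+s)-N_0(E)|\le3\rho|s|\qquad(\delta_0\le|s|\le R),\tag{5.1}$$

$$S(\delta)\lesssim\delta^{-2}\qquad(\delta_0\le\delta\le R^{-3/8}).\tag{5.2}$$

PROOF. Choose $Q$ and $E$ independently and uniformly.

*Step 1: shell counts.* We use the mean value theorem of Rogers (1955); see also Schmidt (1960). For a Haar-random unimodular lattice in $\mathbb R^3$, the number of nonzero points in a Borel set of volume $v$ has mean $v$ and variance $O(v)$.

Conditionally on $\det Q$, the lattice associated with $Q$, rescaled to covolume one and taken up to rotation, has a distribution dominated by a multiple of Haar measure. Integrating over $\det Q$, the mean square deviation of a shell count from the volume of the shell is at most a constant times that volume.

For $|s|\le2R$, the shell between $E$ and $E+s$ has volume $\rho|s|(1+O(1/R))$. By Chebyshev's inequality, outside an event of probability $O(R^{-1/4}\log^2R)$,

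$$|N_0(E+s)-N_0(E)-\rho s|\le\frac{\rho|s|}{\log R}\quad\text{for all }s=\pm2^i\delta_0,\ i\ge0,\ |s|\le2R.\tag{5.3}$$

By monotonicity this implies (5.1) when $R$ is large.

*Step 2: parallelograms.* Let $\tilde w_\delta=w_\delta\mathbf 1_{\{|Q-E|<R\}}$. To $(q,\xi,\xi')$ associate

$$a=q,\qquad b=\xi-\xi',\qquad c=\xi+\xi'+q.$$

The points $\xi,\xi+q,\xi',\xi'+q$ are then $(c\pm a\pm b)/2$. Call the triple *proper* if $a\wedge b$, $a\wedge c$ and $b\wedge c$ are all nonzero, and put

$$\Sigma=\sum_{\text{proper}}\tilde w_{\delta_0}(\xi)\,\tilde w_{\delta_0}(\xi+q)\,\tilde w_{\delta_0}(\xi')\,\tilde w_{\delta_0}(\xi'+q).$$

Only $|a|,|b|,|c|\lesssim R$ contribute. The four numbers $Q((c\pm a\pm b)/2)-E$ are a fixed invertible linear image of

$$Q(a,b),\quad Q(a,c),\quad Q(b,c),\quad Q(a)+Q(b)+Q(c)-4E.\tag{5.4}$$

Write $x\odot y=(xy^T+yx^T)/2$. The first three entries of (5.4) are the inner products of $Q$ with $a\odot b$, $a\odot c$ and $b\odot c$. The first two of these matrices span an area at least $|a|^2|b\wedge c|/2$. Compression to $a^\perp$ annihilates them, and leaves the third with norm at least $|a\wedge b||a\wedge c|/(\sqrt2|a|^2)$. So the three matrices span a volume $\gtrsim|a\wedge b||a\wedge c||b\wedge c|$, and the joint density of the three entries is at most a constant divided by this product. Given $Q$, the last entry has density $O(R^{-2})$.

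Each weight, as a function of $Q(\xi)-E$, has integral $O(\log R)$. Hence

$$\mathbb E\,\Sigma\lesssim\frac{\log^4R}{R^2}\sum_{a,b,c}\frac1{|a\wedge b||a\wedge c||b\wedge c|}\le\frac{\log^4R}{R^2}\Big(\sum_{a\wedge b\ne0}\frac1{|a\wedge b|^2}\Big)^{3/2}.\tag{5.5}$$

The second inequality is $\operatorname{tr}\Gamma^3\le|\Gamma|_F^3$, applied to the symmetric matrix with entries $|a\wedge b|^{-1}$ for nonparallel $a,b$ and zero otherwise.

We claim that the last sum is $O(R^2\log R)$. For fixed $a$ and $h\ge1$, there are $O(Rh^2)$ vectors $b$ within distance $h$ of $\mathbb Ra$. So the pairs with $\operatorname{dist}(b,\mathbb Ra)\ge1$ contribute $O(R\log R\sum_a|a|^{-2})=O(R^2\log R)$.

For the other pairs write $a=ga_0$ with $a_0$ primitive, and $v=a_0\wedge b$. Then $0<|v|\lesssim R$. Given $a_0$ and $v$, there are $O(R/|a_0|)$ choices of $b$. Write $v=hv_0$ with $v_0$ primitive. The planar lattice $\mathbb Z^3\cap v^\perp$ has covolume $|v_0|$, so it has $O(1+y^2/|v_0|)$ primitive vectors of length at most $y$. Thus $\sum_{a_0\perp v}|a_0|^{-1}\lesssim1+R/|v_0|$. These pairs contribute at most a constant times

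$$R\sum_{g,h\ge1}\frac1{g^2h^2}\sum_{0<|v_0|\lesssim R}\frac1{|v_0|^2}\Big(1+\frac R{|v_0|}\Big)\lesssim R^2\log R,$$

which proves the claim.

By (5.5), $\mathbb E\,\Sigma\lesssim R\log^6R$. So outside an event of probability $O(R^{-1/2}\log^6R)$,

$$\Sigma\le R^{3/2}.\tag{5.6}$$

*Step 3: (5.3) and (5.6) imply (5.2).* Fix $q\ne0$. Let $S'$ be the sum of $\tilde w_\delta(\xi)\tilde w_\delta(\xi+q)$ over $\xi\ne-q/2$. The omitted term is at most $\delta^{-2}$.

For such $\xi$, the triple $(q,\xi,\xi')$ is proper unless $\xi'$ lies on one of the three lines

$$\xi+\mathbb Rq,\qquad-\xi+\mathbb Rq,\qquad-q/2+\mathbb R(2\xi+q).$$

On the integer points of a line, the values of $Q$ form at most two monotone sequences whose gaps are bounded below. So the sum of $w_\delta^2$ over any line is $O(\delta^{-2})$. By Cauchy–Schwarz the same holds for the sum of $w_\delta(\xi')w_\delta(\xi'+q)$. Squaring $S'$, we get $S'^2\le\Sigma+C\delta^{-2}S'$, and hence $S'\lesssim R^{3/4}+\delta^{-2}$.

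It remains to remove the truncation. By (5.1), $\sum\tilde w_\delta^2\lesssim R/\delta$. A volume comparison shows that $|Q(\xi)-E|\le y$ has $O(Ry)$ solutions for $R\le y\le R^2$, and $O(y^{3/2})$ for $y\ge R^2$. Therefore $\sum(w_\delta-\tilde w_\delta)^2\lesssim1$. By Cauchy–Schwarz,

$$S(\delta)\lesssim\delta^{-2}+R^{3/4}+(R/\delta)^{1/2}\lesssim\delta^{-2}\qquad(\delta\le R^{-3/8}).$$

*Step 4: from energies to indices.* Call $E$ *good* if (5.3) and (5.6) hold. This fails with probability $O(R^{-1/5})$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $Q$ and all large $R$, the bad energies form a fraction at most $R^{-1/10}$ of $[R^2,2R^2)$.

Let $\mathcal K$ consist of those $k$ for which $\lambda_k(0)\in[E,E+\delta_0)$ with $E$ good and $R$ large. Integrate (5.3), with $s=\delta_0$, over the good $E$. It follows that at least

$$(1-o(1))\int_{R^2}^{2R^2}\rho(E)\,dE$$

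indices with $\lambda_k(0)\in[R^2,2R^2+\delta_0)$ belong to $\mathcal K$. By the classical Weyl law, this is a fraction $1-o(1)$ of all such indices. □

**LEMMA 5.3.** *Let $E$ satisfy (5.1) and (5.2), and let $\delta_0\le\delta\le R^{-3/8}$. Let $Z\in L^2(X,\mathcal S^r)$ and $\sigma=\int|Z-\overline Z|_F^2$. Let $s_1,\dots,s_r$ be the eigenvalues of $\overline Z+(\lambda-E)I_r$, and assume $|s_\alpha|\le R/2$. Then, with $\mathrm{Err}=C(rR\delta+\sigma\delta^{-2})$,*

$$R\sum_\alpha(c\,s_\alpha^+-C\,s_\alpha^-)-\mathrm{Err}\ \le\ N(Z;\lambda)-rN_0(E)\ \le\ R\sum_\alpha(C\,s_\alpha^+-c\,s_\alpha^-)+\mathrm{Err}.$$

PROOF. Rotate $\mathbb R^r$ so that $\overline Z$ is diagonal. Apply Lemma 3.1 with

$$A=-\Delta-\overline Z-\lambda,\qquad B=Z-\overline Z,\qquad D=\operatorname{Diag}(\delta+|s_\alpha|/2),\qquad T_2=0.$$

The eigenvalues of $|A|+D$ are

$$|Q(\xi)-E-s_\alpha|+\delta+|s_\alpha|/2\ \ge\ \frac1{2w_\delta(\xi)}.$$

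Since $B$ has mean zero, Parseval's identity gives $\|T_1\|_2^2\le4S(\delta)\sigma\lesssim\sigma\delta^{-2}$. Finally,

$$\operatorname{ind}(A\pm D)=\sum_\alpha N_0\big(E+s_\alpha\mp(\delta+|s_\alpha|/2)\big),$$

and (5.1), together with the monotonicity of $N_0$, gives the result. □

PROOF OF THEOREM 5.1. Take $k\in\mathcal K$, with $R$ and $E$ as in Lemma 5.2. We may discard finitely many $k$. Then $R\asymp k^{1/3}$, and

$$N_0(E)<k\le N_0(E)+3\rho\delta_0.\tag{5.7}$$

Put $\delta=A\sqrt{M/R}$, where the constant $A\ge1$ will depend only on $Q$. The restrictions on $M$ ensure that, for large $k$, we have $\delta_0\le\delta\le R^{-3/8}$ and $\delta/M$ is as small as we wish. Until $A$ is fixed, the constants below do not depend on it.

*The upper bound.* Let $\lambda=\lambda_k(V)$ and $\sigma=\int(V-\overline V)^2\le M^2$. Put

$$\tau=C_1\Big(\delta+\frac\sigma{R\delta^2}\Big)=C_1\Big(\delta+\frac{\sigma}{A^2M}\Big).$$

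If $C_1$ is large, Lemma 5.3 with $r=1$ and (5.7) give

$$N(V;E-\overline V-\tau)<k\le N(V;E-\overline V+\tau),$$

and these two counts differ by $O(R\tau)$. Hence

$$|\lambda+\overline V-E|\le\tau,\qquad m\lesssim R\tau.\tag{5.8}$$

Comparison with the constant potential gives $\lambda\le\lambda_k(0)-M\le E+\delta_0-M$. With (5.8), this yields $M-\overline V\le2\tau$. Since $\|V\|_2\le M$,

$$\sigma\le M^2-\overline V^{\,2}\le4M\tau=4C_1\big(M\delta+\sigma/A^2\big).$$

For $A^2\ge8C_1$ we conclude that

$$\sigma\lesssim M\delta,\qquad\tau\lesssim\delta,\qquad\overline V\ge M/2.\tag{5.9}$$

In particular $m\lesssim R\delta=A\sqrt{MR}$.

*The lower bound.* Take $r$ and $W$ from Theorem 2.2, and let $Z=VI_r+W$. Since $|W|_F\le\operatorname{tr}W=\kappa V$,

$$\int|Z-\overline Z|_F^2\le2r\sigma+2\kappa^2M^2 .$$

By (5.8), the numbers $s_\alpha$ of Lemma 5.3 differ by at most $\tau$ from the eigenvalues of $\overline W$. These eigenvalues are nonnegative and sum to $\kappa\overline V\ge\kappa M/2$. Moreover, $N(V;\lambda)<k\le N_0(E)+O(R\delta)$ by (5.7). So (2.1), Lemma 5.3 and (5.9) give

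$$3m^2\ \ge\ c\,\kappa MR-CmR\delta-C\delta^{-2}\big(mM\delta+\kappa^2M^2\big).$$

Here $M/\delta=R\delta/A^2\le R\delta$. Since $\kappa\le2$, we also have $\kappa^2M^2\delta^{-2}\le2\kappa MR/A^2$. Fix $A$ so large that the last term is at most half of $c\kappa MR$. Then

$$3m^2+C'm\sqrt{MR}\ \ge\ \tfrac c2\,\kappa MR .$$

It follows that $m\gtrsim\kappa\sqrt{MR}$. As $\kappa\ge2/p$ and $R\asymp k^{1/3}$, the theorem is proved. □

**REMARK 5.4.** For fixed $M$ and $k\in\mathcal K$, (5.8) and (5.9) also give

$$\lambda_k(V)=\lambda_k(0)-M+O(k^{-1/6}),\qquad\|V-M\|_2=O(k^{-1/12}).$$

Thus the optimal potentials converge to a constant, at which every multiplicity is at most two, while their own multiplicities tend to infinity.
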